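\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\Err}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[A short convergence proof for CEnLMC]{A short convergence proof for Constrained Ensemble Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Langevin Monte Carlo needs one gradient per sample per step. Constrained Ensemble Langevin Monte Carlo, introduced by Ding and Li, replaces many of these gradients by weighted finite differences between nearby particles. Their main result is that the particles track the classical Langevin iterates and, for a strongly convex potential, approach the target exponentially fast up to an explicit error.

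We give a short, self-contained proof of this result. The divergence theorem identifies the mean of the ensemble force as an average of nearby gradients, and Taylor's formula identifies a Langevin step as an approximate solution of Newton's equation. One scalar recursion then gives all the estimates. The proof uses no auxiliary estimator and no stochastic differential equation. It also removes a factor of the dimension from the finite difference bias.
\end{abstract}

\maketitle

\section{Introduction}
Drawing samples from a density known up to a constant is a basic task in Bayesian computation. We write the target density as
\[
p(x)\propto e^{-f(x)}\,,\quad x\in\RR^d\,.
\]
Our standing assumptions are that $f^\ast=\inf f$ is finite and that $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz. We call $f$ $\mu$-convex if $\mu>0$ and $f(x)-\mu|x|^2/2$ is convex, and then set $\kappa=L/\mu$.

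Langevin Monte Carlo (LMC) samples from $p$ by adding Gaussian noise to gradient descent. For $\mu$-convex $f$ and stepsize $h$, it converges exponentially fast in Wasserstein distance up to a bias $\mathcal{O}(\kappa\sqrt{hd})$~\cite{DM,DK}. Sharper bounds on this bias come from convex optimization over measures~\cite{DMM} and from a discrete Poisson equation~\cite{PW}. When gradients are expensive, one may estimate them instead. Inexact gradients are treated through their bias and variance in~\cite{DK}, and random finite differences in~\cite{RSBG}.

Ensemble methods offer another source of gradient information: many particles move together, and each can use the function values of the others~\cite{EKS,STW}. The particles then become dependent, which complicates the analysis.

Ding and Li~\cite{DL} combined the two approaches in Constrained Ensemble LMC (CEnLMC). Their main result has two parts. The CEnLMC particles stay close to LMC particles driven by the same noise~\cite[Theorem 3.2]{DL}, and they converge to $p$ up to an explicit error, both in $W_1$ and weakly~\cite[Theorem 3.3]{DL}. Their proof, the only one we know of, passes through two chains of comparisons. The force is compared with a second, linearized estimator, and that estimator with the gradient. The particles are compared with LMC, and LMC with the stationary Langevin diffusion.

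We prove both parts by a shorter route, with two changes:
\begin{itemize}
\item We compute the mean of the force itself. By the divergence theorem, it is an average of $\nabla f$ over the ball of radius $\eta$ in which neighbors are sought. This replaces the linearized estimator, the isotropy identity that makes it unbiased, and the comparison of the two estimators. It also lowers the bias from $L\eta d$ to $L\eta$.
\item We compare each particle directly with an exact sample of $p$ that moves by Newton's equation. The one-step error is then a Taylor remainder. This replaces the Langevin diffusion and its invariance, the bound $\EE_p|\nabla f|^2\leq Ld$ that \cite{DL} quotes from~\cite{DK}, and the separate convergence proof for LMC.
\end{itemize}
Beyond calculus and elementary probability, the only outside result used is Liouville's theorem.

Both ideas are known in other settings. The divergence identity for differences on a sphere is classical in derivative-free optimization~\cite{NY,FKM}; see~\cite[Section 2.4]{BCCS} for the resulting bias bound. It is also well known that LMC is one leapfrog step of Hamiltonian Monte Carlo~\cite{Neal}, and unadjusted Hamiltonian Monte Carlo is commonly analyzed against its exact version~\cite{BS,DE,CCNW}. Our coupling is the single-step case of the one in~\cite[Section 2.2]{CCNW}. From~\cite{DL} we keep the use of shared noise, the conditional independence of the particles, and the observation that the constraints bound a ratio of Gaussian densities. Our contribution is the resulting proof and its improved bound for CEnLMC. The other two theorems of~\cite{DL}, on the unconstrained method and on the number of gradient calls, play no role in the convergence result and are not treated here.

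Section~\ref{sec:ingredients} establishes the two ingredients. Section~\ref{sec:alg} recalls the algorithm and states the theorems, and Section~\ref{sec:proof} proves them. Appendix~\ref{app} contains a routine smoothing argument for $f\notin C^2$.

\section{Two ingredients}\label{sec:ingredients}
We need one estimate for the Langevin step and one for the ensemble approximation.

\subsection{Langevin Monte Carlo and Newton's equation}\label{sec:lmc}
With i.i.d.\ $\xi^m\sim\mathcal{N}(0,I_d)$, LMC is the iteration
\begin{equation}\label{eq:lmc}
z^{m+1}=T(z^m)+\sqrt{2h}\,\xi^m\,,\qquad T(x)=x-h\nabla f(x)\,.
\end{equation}
The map $T$ is $\rho$-Lipschitz, where
\begin{equation}\label{eq:rho}
\rho=1+Lh\ \text{ in general},\qquad \rho=1-\mu h\ \text{ if $f$ is $\mu$-convex and $h\leq 1/L$}\,.
\end{equation}
Indeed, in the second case $I_d-h\nabla^2f$ has its eigenvalues in $[0,1-\mu h]$.

Let $y\sim p$ and $\xi\sim\mathcal{N}(0,I_d)$ be independent. Solve
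\[
\ddot Y=-\nabla f(Y)\,,\qquad Y(0)=y\,,\quad \dot Y(0)=\xi\,,
\]
and set $\Phi(y,\xi)=Y(\tau)$ with $\tau=\sqrt{2h}$. The flow of $(Y,\dot Y)$ conserves the energy $f(Y)+|\dot Y|^2/2$. By Liouville's theorem~\cite[\S16]{Arnold}, it also preserves Lebesgue measure on $\RR^{2d}$. (Appendix~\ref{app} justifies this and~\eqref{eq:rho} when $f\notin C^2$.) Hence $(Y(t),\dot Y(t))$ has law $p\otimes\mathcal{N}(0,I_d)$ for every $t$. In particular $\Phi(y,\xi)\sim p$, and
\[
\EE|Y(t)-y|\leq\int_0^t\EE|\dot Y(s)|\rd s\leq t\sqrt d\,.
\]
The LMC step $y+\tau\xi-\frac{\tau^2}{2}\nabla f(y)$ is the second order Taylor polynomial of $Y$, evaluated at $\tau$. The remainder is $\int_0^\tau(\tau-t)\left(\nabla f(y)-\nabla f(Y(t))\right)\rd t$, so
\begin{equation}\label{eq:taylor}
\EE\left|\Phi(y,\xi)-T(y)-\sqrt{2h}\,\xi\right|\leq L\sqrt d\int_0^\tau(\tau-t)\,t\rd t=\frac{L\sqrt d\,\tau^3}{6}\leq \frac{hL\sqrt{hd}}{2}\,.
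\end{equation}

\subsection{Ensemble gradient approximation and the divergence theorem}\label{sec:ega}
Let $V$ be the volume of a ball of radius $\eta>0$. The approximation in~\cite{DL} is built from the kernel
\[
k(x,x')=\frac dV\,\frac{f(x')-f(x)}{|x'-x|^2}\,(x'-x)\,\mathbf{1}_{0<|x'-x|\leq\eta}\,.
\]
If $x'$ is drawn from any positive density $q$, then $k(x,x')/q(x')$ has mean
\[
b(x)=\int k(x,x')\rd x'\,.
\]
On the sphere $|x'-x|=r\leq\eta$, the kernel equals $\frac{d}{Vr}(f(x')-f(x))$ times the outward unit normal. Integrating sphere by sphere, the divergence theorem gives
\[
b(x)=\int_0^\eta\frac{d}{Vr}\int_{|x'-x|\leq r}\nabla f(x')\rd x'\rd r\,.
\]
The total weight is $\int_0^\eta\frac dr\left(\frac r\eta\right)^d\rd r=1$. Thus $b(x)$ is an average of gradients at points within $\eta$ of $x$, and
\begin{equation}\label{eq:bias}
|b(x)-\nabla f(x)|\leq L\eta\,.
\end{equation}

We also record the size of the kernel when $f(x)\leq M_f$, for a threshold $M_f>f^\ast$. Smoothness gives
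\[
f^\ast\leq f\left(x-\tfrac1L\nabla f(x)\right)\leq f(x)-\tfrac{1}{2L}|\nabla f(x)|^2\,,
\]
so $|\nabla f(x)|^2\leq 2L(M_f-f^\ast)$. It also gives $|f(x')-f(x)|\leq(|\nabla f(x)|+L\eta/2)|x'-x|$ for $|x'-x|\leq\eta$. Therefore
\begin{equation}\label{eq:size}
|k(x,x')|\leq\frac KV\,\mathbf{1}_{|x'-x|\leq\eta}\,,\quad\text{where}\quad K=d\sqrt{2L(M_f-f^\ast)}+\frac{L\eta d}{2}\,.
\end{equation}

\section{Algorithm and properties}\label{sec:alg}

\subsection{Constrained Ensemble LMC}
We restate~\cite[Algorithm 2]{DL} in terms of $k$. Its parameters are $h,\eta,R_1,R_2,N^\ast>0$ and $M_f>f^\ast$. The initial particles $x^0_1,\dots,x^0_N$ are i.i.d.\ with law $q^0$. The noises $\xi^m_i\sim\mathcal{N}(0,I_d)$ are independent of one another and of the initial particles. The update is
\begin{equation}\label{eq:update}
w^{m+1}_i=x^m_i-hF^m_i\,,\qquad x^{m+1}_i=w^{m+1}_i+\sqrt{2h}\,\xi^m_i\,.
\end{equation}
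At $m=0$ no centers $w_i$ are available yet, and the force is $F^0_i=\nabla f(x^0_i)$. For $m\geq1$, put
\[
p^m_j(x)=\frac{e^{-|x-w^m_j|^2/(4h)}}{(4\pi h)^{d/2}}\,,\qquad J^m_i=\left\{j\neq i:\ |w^m_j-w^m_i|\leq R_2\right\}\,,
\]
and let $\Omega^m_i$ be the event that the three constraints
\[
|x^m_i-w^m_i|\leq R_1\,,\qquad f(x^m_i)\leq M_f\,,\qquad |J^m_i|\geq N^\ast
\]
all hold. The force is then
\begin{equation}\label{eq:force}
F^m_i=\begin{cases}
\displaystyle\frac{1}{|J^m_i|}\sum_{j\in J^m_i}\frac{k(x^m_i,x^m_j)}{p^m_j(x^m_j)}&\text{on }\Omega^m_i\,,\\[4mm]
\nabla f(x^m_i)&\text{otherwise}\,.
\end{cases}
\end{equation}

\subsection{Convergence of CEnLMC}
With $K$ as in~\eqref{eq:size}, the ensemble error enters our bounds through the single quantity
\begin{equation}\label{eq:E}
\Err=L\eta+K\min\{A,2\}\,,\quad\text{where}\quad A=\sqrt{\frac{R_1^d}{\eta^dN^\ast}}\exp\left(\frac{R_2(R_2+R_1)}{2h}\right)\,.
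\end{equation}
The first theorem compares CEnLMC with LMC.

\begin{theorem}\label{thm:z}
Let $f$ be $L$-smooth and $\eta\leq R_2$. Let $z^m_i$ follow~\eqref{eq:lmc} with the noises $\xi^m_i$ and with $z^0_i=x^0_i$. Then, for all $m\geq0$ and $1\leq i\leq N$,
\begin{equation}\label{eq:nonconvex}
\EE|x^m_i-z^m_i|\leq e^{Lmh}\,\frac{\Err}{L}\,.
\end{equation}
If in addition $f$ is $\mu$-convex and $h\leq1/L$, then
\begin{equation}\label{eq:convex}
\EE|x^m_i-z^m_i|\leq\frac{\Err}{\mu}\,.
\end{equation}
\end{theorem}

The second compares it with the target. Here $W_1(q,p)$ is the infimum of $\EE|x-y|$ over all couplings of $x\sim q$ and $y\sim p$.

\begin{theorem}\label{thm:p}
Let $f$ be $L$-smooth and $\mu$-convex, let $h\leq1/L$ and $\eta\leq R_2$, and let $q^0$ have a finite first moment. Write $q^m_i$ for the law of $x^m_i$, and set
\[
D_m=e^{-\mu hm}\,W_1(q^0,p)+\frac{\kappa\sqrt{hd}}{2}+\frac{\Err}{\mu}\,.
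\]
The following hold for all $m\geq0$.
\begin{enumerate}
\item $W_1$ convergence: $W_1(q^m_i,p)\leq D_m$ for $1\leq i\leq N$.
\item Weak convergence: if $g:\RR^d\to\RR$ is Lipschitz and $\EE_p(g^2)<\infty$, then
\[
\EE\left|\frac1N\sum_{i=1}^Ng(x^m_i)-\EE_p(g)\right|\leq\mathrm{Lip}(g)\,D_m+\sqrt{\frac{\mathrm{Var}_p(g)}{N}}\,.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
These statements contain Theorems 3.2 and 3.3 of~\cite{DL}. In~\eqref{eq:E}, bound the minimum by $A$ against the first term of $K$, and by $2$ against the second. This gives $\Err\leq dA\sqrt{2L(M_f-f^\ast)}+2L\eta d$, that is,
\begin{align*}
\frac{\Err}{L}&\leq\sqrt{\frac{2R_1^d(M_f-f^\ast)d^2}{L\eta^dN^\ast}}\exp\left(\frac{R_2(R_2+R_1)}{2h}\right)+2\eta d\,,\\
\frac{\Err}{\mu}&\leq\sqrt{\frac{2R_1^d\kappa(M_f-f^\ast)d^2}{\mu\eta^dN^\ast}}\exp\left(\frac{R_2(R_2+R_1)}{2h}\right)+2\kappa\eta d\,.
\end{align*}
Substituting these yields all four estimates of those theorems, with explicit constants. The further hypotheses $h\leq1/d$ and $R_2\geq1$ made there are not needed.
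\end{remark}

\begin{remark}
As $N^\ast\to\infty$, the bound~\eqref{eq:convex} tends to $\kappa\eta$, while that of~\cite{DL} tends to $\mathcal{O}(\kappa\eta d)$. For a given accuracy, the radius $\eta$ may therefore be about $d$ times larger, which divides the factor $\eta^{-d}$ in the required $N^\ast$ by about $d^d$. The required $N^\ast$ remains exponential in $d$ and in $1/h$.
\end{remark}

\section{Proof of the theorems}\label{sec:proof}
The interaction between the particles enters only through the following lemma.

\begin{lemma}\label{lem:force}
If $f$ is $L$-smooth and $\eta\leq R_2$, then $\EE|F^m_i-\nabla f(x^m_i)|\leq\Err$ for all $m$ and $i$.
\end{lemma}

We deduce the theorems first and prove the lemma afterwards.

\subsection{Proof of Theorems~\ref{thm:z} and~\ref{thm:p}}
Fix $i$, and let $u^m$ be any random sequence such that, for some $\delta\geq0$ and all $m$,
\[
\EE\left|u^{m+1}-T(u^m)-\sqrt{2h}\,\xi^m_i\right|\leq h\delta\,.
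\]
By~\eqref{eq:update} and Lemma~\ref{lem:force}, the sequence $x^m_i$ satisfies the same inequality with $\Err$ in place of $\delta$. The noise cancels in the difference, so $\EE|x^{m+1}_i-u^{m+1}|\leq\rho\,\EE|x^m_i-u^m|+h(\Err+\delta)$, with $\rho$ as in~\eqref{eq:rho}. Hence
\begin{equation}\label{eq:recursion}
\EE|x^m_i-u^m|\leq\rho^m\,\EE|x^0_i-u^0|+(\Err+\delta)\,h\sum_{n=0}^{m-1}\rho^n\,.
\end{equation}
The factor $h\sum_{n<m}\rho^n$ is at most $e^{Lmh}/L$ for $\rho=1+Lh$, and at most $1/\mu$ for $\rho=1-\mu h$.

\begin{proof}[Proof of Theorem~\ref{thm:z}]
Take $u^m=z^m_i$ and $\delta=0$ in~\eqref{eq:recursion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
Draw the pairs $(x^0_i,y^0_i)$ i.i.d.\ from any coupling of $q^0$ and $p$, independently of the noises, and set $y^{m+1}_i=\Phi(y^m_i,\xi^m_i)$. Then $y^m_i$ depends only on $y^0_i,\xi^0_i,\dots,\xi^{m-1}_i$. By Section~\ref{sec:lmc} and induction, $y^m_1,\dots,y^m_N$ are i.i.d.\ with law $p$. By~\eqref{eq:taylor}, we may take $u^m=y^m_i$ and $\delta=L\sqrt{hd}/2$ in~\eqref{eq:recursion}:
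\[
\EE|x^m_i-y^m_i|\leq e^{-\mu hm}\,\EE|x^0_i-y^0_i|+\frac{\kappa\sqrt{hd}}{2}+\frac{\Err}{\mu}\,.
\]
The left side is at least $W_1(q^m_i,p)$. Moreover, $\frac1N\sum_ig(y^m_i)$ has mean $\EE_p(g)$ and variance $\mathrm{Var}_p(g)/N$, so
\[
\EE\left|\frac1N\sum_{i=1}^Ng(x^m_i)-\EE_p(g)\right|\leq\frac{\mathrm{Lip}(g)}{N}\sum_{i=1}^N\EE|x^m_i-y^m_i|+\sqrt{\frac{\mathrm{Var}_p(g)}{N}}\,.
\]
Taking the infimum over the initial coupling proves both claims.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:force}}
The error is zero at $m=0$, so fix $m\geq1$ and drop it from the notation. The error also vanishes outside $\Omega_i$. By~\eqref{eq:bias}, it suffices to show that
\begin{equation}\label{eq:goal}
\EE\left(\mathbf{1}_{\Omega_i}|F_i-b(x_i)|\right)\leq K\min\{A,2\}\,.
\end{equation}

Condition on $\mathcal{G}=\sigma(w_1,\dots,w_N,x_i)$, which determines $J_i$ and $\Omega_i$. The noises $\xi^{m-1}_j$ are independent of the centers, so given $\mathcal{G}$ the particles $x_j$, $j\neq i$, are independent with densities $p_j$. Thus, on $\Omega_i$, the force~\eqref{eq:force} is an average of at least $N^\ast$ independent vectors with common mean $b(x_i)$. By~\eqref{eq:size}, each has expected norm $\int|k(x_i,x')|\rd x'\leq K$. So the left side of~\eqref{eq:goal} is at most $2K$.

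For the other bound, let $\Lambda=R_2(R_2+R_1)/h$. On $\Omega_i$, for $j\in J_i$ and $|x'-x_i|\leq\eta\leq R_2$,
\[
|x'-w_j|^2\leq\left(|x_i-w_i|+2R_2\right)^2\leq|x_i-w_i|^2+4h\Lambda\,,
\]
which says that $p_j(x')\geq e^{-\Lambda}p_i(x_i)$. Variances of independent vectors add, so on $\Omega_i$, using~\eqref{eq:size} again,
\[
\EE\left(|F_i-b(x_i)|^2\,\middle|\,\mathcal{G}\right)\leq\frac{1}{|J_i|^2}\sum_{j\in J_i}\int\frac{|k(x_i,x')|^2}{p_j(x')}\rd x'\leq\frac{K^2e^{\Lambda}}{N^\ast V\,p_i(x_i)}\,.
\]
Given the centers, $x_i$ has density $p_i$, and $\Omega_i$ confines it to a ball of radius $R_1$. Hence $\EE\left(\mathbf{1}_{\Omega_i}/p_i(x_i)\right)$ is at most the volume $V(R_1/\eta)^d$ of that ball, and
\[
\EE\left(\mathbf{1}_{\Omega_i}|F_i-b(x_i)|^2\right)\leq\frac{K^2e^\Lambda R_1^d}{N^\ast\eta^d}=K^2A^2\,.
\]
The Cauchy--Schwarz inequality completes the proof of~\eqref{eq:goal}.\qed

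\appendix
\section{Potentials that are not twice differentiable}\label{app}
Section~\ref{sec:lmc} uses second derivatives of $f$ in two places: for the contraction in~\eqref{eq:rho}, and in Liouville's theorem, which states that the flow of a $C^1$ divergence-free vector field preserves Lebesgue measure. Both conclusions hold for every $L$-smooth $f$.

Let $f_\epsilon$ be the convolution of $f$ with a smooth probability density supported in $\{|x|\leq\epsilon\}$. Then $f_\epsilon$ is $C^\infty$ and $L$-smooth, it is $\mu$-convex if $f$ is, and $|\nabla f_\epsilon-\nabla f|\leq L\epsilon$. The Lipschitz bound~\eqref{eq:rho} holds for $f_\epsilon$ and passes to the limit.

The vector fields $(y,v)\mapsto(v,-\nabla f_\epsilon(y))$ and $(y,v)\mapsto(v,-\nabla f(y))$ are globally Lipschitz, so their time-$t$ flows $\Psi^\epsilon_t$ and $\Psi_t$ are homeomorphisms of $\RR^{2d}$. Gr\"onwall's inequality shows that $\Psi^\epsilon_t\to\Psi_t$ uniformly as $\epsilon\to0$. The first field is smooth and divergence-free, so $\int\psi\circ\Psi^\epsilon_t=\int\psi$ for every continuous, compactly supported $\psi$. The integrands converge uniformly, and for small $\epsilon$ they vanish outside a fixed compact set. Hence $\int\psi\circ\Psi_t=\int\psi$, and $\Psi_t$ preserves Lebesgue measure.

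\end{document}
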